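# A Short Convergence Proof for the Wang–Guo Iteration for Infinitely Many Equilibrium Problems and Finitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Wang and Guo (2011) for an infinite family of generalized equilibrium problems and a finite family of nonexpansive mappings in a Hilbert space. The proof examines one inequality along one set of indices. It needs no preliminary bound on the iterates, no proof of asymptotic regularity and no case distinction. The published hypothesis on the relaxation operator $B$ cannot hold in a nonzero space, so we work under a satisfiable consequence of the published hypotheses: $B=\|B\|I$ and $\limsup\delta_n\|B\|<1$, where $\delta_n$ are the relaxation parameters. We also prove convergence for every positive self-adjoint $B$ when $\{\delta_n\}$ tends to zero and has bounded variation, and we give a counterexample for every nonscalar such $B$ when $\liminf\delta_n>0$.

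## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain, and $F(T)$ is its fixed-point set. A *$\kappa$-contraction* is a mapping with Lipschitz constant $\kappa\in[0,1)$. A mapping $M$ is *$k$-inverse-strongly monotone*, where $k>0$, if
$$\langle Mx-My,x-y\rangle\ge k\|Mx-My\|^2 .$$
A bounded linear operator $A$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. For a bifunction $G:C\times C\to\mathbb R$, we write
$$EP(G,M)=\{x\in C: G(x,y)+\langle Mx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

In 2006, Marino and Xu [1] studied the iteration
$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Tx_n, \tag{1.1}$$
where $f$ is a contraction. They identified its limit as the solution of the variational inequality for $A-\gamma f$ over $F(T)$. In 2007, Yao [2] treated nonexpansive mappings $T_1,\dots,T_N$ by means of
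$$U_{n,0}=I,\qquad U_{n,j}=\lambda_{n,j}T_jU_{n,j-1}+(1-\lambda_{n,j})I\quad(1\le j\le N),\qquad W_n=U_{n,N}. \tag{1.2}$$
In the same year, Takahashi and Takahashi [3] inserted the resolvent of an equilibrium problem into a viscosity iteration. Colao, Marino and Xu [4] then combined these constructions.

In 2011, Wang and Guo [5] passed to infinitely many problems $EP(G_i,A_i)$. Let $S_ix$ be the point $v\in C$ for which
$$G_i(v,y)+\langle A_ix,y-v\rangle+\frac1{r_i}\langle y-v,v-x\rangle\ge0\qquad\text{for all }y\in C. \tag{1.3}$$
In their notation, $S_i=T_{r_i}(I-r_iA_i)$. Their scheme is
$$
\begin{aligned}
z_n&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_ix_n,\qquad y_n=W_nz_n,\\
x_{n+1}&=\epsilon_n\gamma f(x_n)+\delta_nBx_n+(I-\delta_nB-\epsilon_nA)y_n .
\end{aligned}\tag{1.4}
$$
Put $\Omega=\bigcap_{j=1}^NF(T_j)\cap\bigcap_{i=1}^\infty EP(G_i,A_i)$. Theorem 3.1 of [5] asserts that $\{x_n\}$ converges strongly to the unique $x^*\in\Omega$ with
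$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{1.5}$$
The proof there has six steps. It bounds the iterates, shows in turn that $x_{n+1}-x_n$, $x_n-y_n$ and $x_n-z_n$ tend to zero, locates the weak cluster points, and applies a lemma on recursive inequalities.

One hypothesis of that theorem needs comment. The self-adjoint operator $B$ is assumed to be strongly positive with coefficient $\bar\beta$, where
$$\bar\beta>2\|B\|+\|B\|^2,\qquad \delta_n<1/\bar\beta. \tag{1.6}$$
Since $\bar\beta\le\|B\|$ whenever $H\ne\{0\}$, the statement as printed applies only to the zero space. We do not use this as a proof. We keep only two consequences of (1.6), which can be met in every Hilbert space:
$$\langle Bx,x\rangle\ge\|B\|\,\|x\|^2\quad(x\in H),\qquad \limsup_{n\to\infty}\delta_n\|B\|<1. \tag{1.7}$$
The first of these says that $B=\|B\|I$. Theorem 3.1 below proves convergence under (1.7), and so contains the theorem of [5]. Theorem 3.4 and Example 3.5, which are not needed for that proof, deal with all other positive self-adjoint $B$.

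The shortest earlier arguments we know for schemes of this kind follow Maingé [6], who looked at the indices where the distance to the solution increases. Saejung and Yotkaew [7] turned this idea into a lemma on real sequences, and Aoyama and Kohsaka [8] gave an abstract viscosity theorem for sequences of quasinonexpansive mappings. The closest work is that of Sulaver [9], on a related scheme with $W$-mappings and one equilibrium problem. That proof first bounds the iterates, then derives a decrease estimate and a separate viscosity recurrence, and finally treats the eventually monotone and nonmonotone cases separately.

We keep Maingé's idea of selecting indices, but we select those at which the squared distance stays large and falls by less than a fixed multiple of $\epsilon_n$. If convergence fails, there are infinitely many such indices, whether or not the distances are monotone. At these indices the single inequality (3.2) gives boundedness, vanishing residuals and a contradiction with (1.5).

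## 2. Preliminaries

We use the customary conditions on a bifunction $G$, for all $x,y,z\in C$:

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $u\in H$ and $r>0$ there is $v\in C$ with $G(v,y)+r^{-1}\langle y-v,v-u\rangle\ge0$ for all $y\in C$; see [10, 11]. Taking $u=x-r_iA_ix$ shows that (1.3) is solvable. This serves only to define the mappings in (1.4). Apart from textbook facts about Hilbert spaces and contractions, it is the only result we quote.

In [5] the $A_i$ are defined on $C$, although (1.4) evaluates them at $x_n$. To cover both possible readings, we let their domain $D$ be either $C$ or $H$. A sequence satisfying (1.4) is understood to lie in $D$, which is automatic when $D=H$.

The following assumptions hold throughout Sections 2 and 3. Each is contained in the hypotheses of [5, Theorem 3.1].

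- (H1) Each $G_i$ satisfies (A1)–(A4), each $A_i:D\to H$ is $k_i$-inverse-strongly monotone, and $0<r_i<2k_i$.
- (H2) $T_1,\dots,T_N:H\to H$ are nonexpansive, $\lambda_{n,j}\in[a,b]\subset(0,1)$, $1=\alpha_0>\alpha_1>\cdots\ge0$, and $\Omega\neq\emptyset$.
- (H3) $f:H\to H$ is a $\kappa$-contraction, $A$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, $\gamma>0$, and $\mu:=\bar\gamma-\gamma\kappa>0$.
- (H4) $B$ is bounded, self-adjoint and positive, $\delta_n\ge0$, $\epsilon_n\in(0,1)$, $\epsilon_n\to0$, and $\sum\epsilon_n=\infty$.

We set
$$\Phi=A-\gamma f,\qquad w_i=\alpha_{i-1}-\alpha_i>0,\qquad \theta_i=1-\frac{r_i}{2k_i}>0 .$$

The first two lemmas are standard; the second contains the demiclosedness principle (see [12]). We prove them so that the whole argument is on the page.

**Lemma 2.1.** *Each $S_i:D\to C$ is single-valued, $F(S_i)=EP(G_i,A_i)$, and for $x,x'\in D$,*
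$$\|S_ix-S_ix'\|^2\le\|x-x'\|^2-\theta_i\|(x-S_ix)-(x'-S_ix')\|^2. \tag{2.1}$$

*Proof.* Let $v,v'$ solve (1.3) for $x,x'$. Put $h=(x-v)-(x'-v')$ and $g=A_ix-A_ix'$. Test each of the two inequalities at the other solution, add, and use (A2). This gives
$$\langle v-v',h\rangle\ge r_i\langle v-v',g\rangle=r_i\langle x-x'-h,g\rangle\ge r_i\big(k_i\|g\|^2-\|g\|\|h\|\big)\ge-\frac{r_i}{4k_i}\|h\|^2 .$$
Hence $\|x-x'\|^2=\|v-v'+h\|^2\ge\|v-v'\|^2+\theta_i\|h\|^2$. This is (2.1), and the case $x=x'$ gives uniqueness. Finally, (1.3) with $v=x$ is the definition of $EP(G_i,A_i)$. ∎

**Lemma 2.2.** *Let $K\subset H$ be closed and convex, and let $S:K\to H$ be nonexpansive. Then $F(S)$ is closed and convex. If $v_n\in K$, $v_n\rightharpoonup q$ and $v_n-Sv_n\to0$, then $q\in F(S)$.*

*Proof.* A point $q\in K$ is fixed exactly when $\|Sx-q\|^2\le\|x-q\|^2$ for all $x\in K$. Each of these conditions is a continuous affine inequality in $q$, which proves the first claim. In the second claim, $q\in K$ because $K$ is weakly closed. Since $\|v_n-Sq\|\le\|v_n-Sv_n\|+\|v_n-q\|$, we have
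$$\|q-Sq\|^2=\lim_n\big(\|v_n-Sq\|^2-\|v_n-q\|^2\big)\le0 .\qquad∎$$

Thus $\Omega$ is closed and convex. For every $t>0$, (1.5) is equivalent to $x^*=P_\Omega(I-t\Phi)x^*$, where $P_\Omega$ is the metric projection. For small $t$ we have $0\le I-tA\le(1-t\bar\gamma)I$, so $P_\Omega(I-t\Phi)$ is a $(1-t\mu)$-contraction. Therefore (1.5) has exactly one solution $x^*$.

For a sequence satisfying (1.4), define
$$\Delta_n=\|x_n-x^*\|^2-\|y_n-x^*\|^2 .$$
The next lemma shows that this number controls all the constraints. The estimate for $W_n$ in its proof is the computation in [9, Theorem 3.1].

**Lemma 2.3.** *We have $\Delta_n\ge0$ for all $n$. If $x_n\rightharpoonup q$ and $\Delta_n\to0$ along an infinite set $J$ of indices, then $y_n-x_n\to0$ along $J$ and $q\in\Omega$.*

*Proof.* Since $\alpha_n+\sum_{i\le n}w_i=1$, convexity and (2.1) give
$$\|z_n-x^*\|^2\le\|x_n-x^*\|^2-\sum_{i=1}^nw_i\theta_i\|S_ix_n-x_n\|^2 .$$
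Put $u_{n,j}=U_{n,j}z_n$ and $h_{n,j}=T_ju_{n,j-1}-z_n$, so that $u_{n,0}=z_n$ and $u_{n,j}=z_n+\lambda_{n,j}h_{n,j}$. For fixed $n$, let $E_j=\|z_n-x^*\|^2-\|u_{n,j}-x^*\|^2$. The identity
$$\|\lambda u+(1-\lambda)v\|^2=\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)\|u-v\|^2$$
and the nonexpansiveness of $T_j$ give $E_j\ge\lambda_{n,j}E_{j-1}+a(1-b)\|h_{n,j}\|^2$. Iterating from $E_0=0$ and adding the estimate for $z_n$, we obtain
$$\Delta_n\ge\sum_{i=1}^nw_i\theta_i\|S_ix_n-x_n\|^2+a^N(1-b)\sum_{j=1}^N\|h_{n,j}\|^2\ge0. \tag{2.2}$$

Now let $n\to\infty$ in $J$. By (2.2), $S_ix_n-x_n\to0$ for each $i$ and $h_{n,j}\to0$ for each $j$. Moreover,
$$\|z_n-x_n\|\le\sum_{i=1}^nw_i\|S_ix_n-x_n\|,\qquad \|S_ix_n-x_n\|\le2\|x_n-x^*\|,\qquad\sum_{i=1}^\infty w_i\le1, \tag{2.3}$$
so $z_n-x_n\to0$ by dominated convergence. Hence $u_{n,j}-x_n\to0$ for $0\le j\le N$, and in particular $y_n-x_n\to0$. It also follows that $u_{n,j-1}\rightharpoonup q$ and $T_ju_{n,j-1}-u_{n,j-1}\to0$. Lemma 2.2, applied to each $S_i$ and each $T_j$, gives $q\in\Omega$. ∎

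The last lemma selects the indices. Reasoning of this kind is familiar from subgradient methods with nonsummable steps (see [13]).

**Lemma 2.4.** *Let $\{s_n\}$ be a real sequence and let $\tau<\limsup s_n\le\infty$. If $c_n\ge0$ and $\sum c_n=\infty$, then $s_{n+1}>\max\{\tau,s_n-c_n\}$ for infinitely many $n$.*

*Proof.* Otherwise $s_{n+1}\le\max\{\tau,s_n-c_n\}$ from some index $m$ on. By induction, $s_{n+1}\le\max\{\tau,s_m-\sum_{k=m}^nc_k\}$ for $n\ge m$. The right side equals $\tau$ for large $n$, a contradiction. ∎

## 3. Main Results

**Theorem 3.1.** *Assume (H1)–(H4) and (1.7); that is, $B=\|B\|I$ and $\limsup\delta_n\|B\|<1$. Then every sequence $\{x_n\}$ satisfying (1.4) converges strongly to the unique solution $x^*\in\Omega$ of (1.5), which is characterized by*
$$x^*=P_\Omega\big(I-(A-\gamma f)\big)x^*. \tag{3.1}$$

*Proof.* Write $s_n=\|x_n-x^*\|^2$.

*Step 1. There is $\sigma>0$ such that, for all large $n$,*
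$$\mu(s_n+s_{n+1})+2\langle\Phi x^*,x_{n+1}-x^*\rangle+\sigma\frac{\Delta_n}{\epsilon_n}\le\frac{s_n-s_{n+1}}{\epsilon_n}. \tag{3.2}$$

Put $Q_n=I-\delta_nB-\epsilon_nA$ and $\sigma_n=1-\delta_n\|B\|-\epsilon_n\bar\gamma$. By (1.7) and $\epsilon_n\to0$, there is $\sigma>0$ such that $\sigma_n\ge\sigma$ and $0\le Q_n\le\sigma_nI$ for large $n$. As $Q_n$ is self-adjoint, $\|Q_n\|\le\sigma_n$. By (1.4),
$$x_{n+1}-x^*+\epsilon_n\Phi x^*=\epsilon_n\gamma\big(f(x_n)-f(x^*)\big)+\delta_nB(x_n-x^*)+Q_n(y_n-x^*).$$
Take the inner product with $2(x_{n+1}-x^*)$. Using $2\|u\|\|v\|\le\|u\|^2+\|v\|^2$ and $\|y_n-x^*\|^2=s_n-\Delta_n$, we get
$$
\begin{aligned}
2s_{n+1}+2\epsilon_n\langle\Phi x^*,x_{n+1}-x^*\rangle
&\le(\epsilon_n\gamma\kappa+\delta_n\|B\|)(s_n+s_{n+1})+\sigma_n(s_n-\Delta_n+s_{n+1})\\
&=(1-\mu\epsilon_n)(s_n+s_{n+1})-\sigma_n\Delta_n .
\end{aligned}
$$
Since $\Delta_n\ge0$, this gives (3.2).

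*Step 2. $s_n\to0$.*

Suppose not, and choose $\eta>0$ with $2\eta<\limsup s_n$. By Lemma 2.4, there is an infinite set $J$ of large indices with $s_{n+1}>2\eta$ and $s_n-s_{n+1}<\mu\eta\epsilon_n$. For $n\in J$, (3.2) yields
$$\mu(s_n+s_{n+1})+2\langle\Phi x^*,x_{n+1}-x^*\rangle+\sigma\frac{\Delta_n}{\epsilon_n}<\mu\eta. \tag{3.3}$$
Completing the square shows that $\mu s_{n+1}+2\langle\Phi x^*,x_{n+1}-x^*\rangle\ge-\|\Phi x^*\|^2/\mu$. So $s_n$ and $\Delta_n/\epsilon_n$ are bounded on $J$. Thus $\Delta_n\to0$ along $J$ and, after thinning $J$, $x_n\rightharpoonup q$ for some $q$.

By Lemma 2.3, $q\in\Omega$ and, along $J$,
$$x_{n+1}-x_n=Q_n(y_n-x_n)-\epsilon_n\Phi x_n\to0 .$$
Hence $x_{n+1}\rightharpoonup q$ as well. But (3.3) and $s_{n+1}>2\eta$ give $2\langle\Phi x^*,x_{n+1}-x^*\rangle<-\mu\eta$ on $J$. In the limit, $\langle\Phi x^*,q-x^*\rangle<0$, which contradicts (1.5). ∎

**Corollary 3.2** (Wang and Guo [5, Theorem 3.1]). *Assume (H1)–(H4), and let $B$ be strongly positive with a coefficient $\bar\beta$ satisfying (1.6). Then every sequence satisfying (1.4) converges strongly to $x^*$.*

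*Proof.* By (1.6), $\bar\beta\ge\|B\|$ and $\delta_n\|B\|\le\|B\|/\bar\beta\le1/2$. So (1.7) holds. ∎

**Remark 3.3.** The proof never compares the mappings used at consecutive steps. It uses none of the remaining hypotheses of [5, Theorem 3.1], namely:

- $\lambda_{n+1,j}-\lambda_{n,j}\to0$;
- bounded variation of $\{\epsilon_n\}$, $\{\alpha_n\}$ and $\{\delta_n\}$;
- $\delta_n+\epsilon_n\le1$ and two further upper bounds on $\delta_n$;
- $\inf r_i>0$ and $\bar\gamma-\gamma\kappa<1$.

The proof of the theorem of [5] is now complete. Step 4 of the proof in [5] also invokes $\delta_n\to0$, which is not among the listed hypotheses. We show next that this condition, together with the bounded variation assumed there, makes any coefficient condition on $B$ unnecessary. The change of metric in the proof comes from the theory of operator-weighted averaging [14] and variable metric Fejér sequences [15].

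**Theorem 3.4.** *Assume (H1)–(H4), $\delta_n\to0$ and $\sum|\delta_{n+1}-\delta_n|<\infty$. Then every sequence satisfying (1.4) converges strongly to $x^*$.*

*Proof.* We consider only indices so large that $L_n=I-\delta_nB$ satisfies $\frac12I\le L_n\le I$.

*Step 1. A substitute for (3.2).* Put
$$\nu_n=2\|B\||\delta_{n+1}-\delta_n|,\qquad t_n=\prod_{k\ge n}(1+\nu_k),\qquad M_n=t_nL_n^{-1}.$$
Then $t_n\ge1$ and $t_n\to1$. From $L_n\le(1+\nu_n)L_{n+1}$ we get $L_{n+1}^{-1}\le(1+\nu_n)L_n^{-1}$. Therefore $I\le M_{n+1}\le M_n$, and $\|M_n-I\|\to0$.

Let $e_n=x_n-x^*$, $d_n=x_n-y_n$, $g_n=\Phi x_n-Ad_n$ and $V_n=\langle M_ne_n,e_n\rangle$. Then $\Delta_n=2\langle d_n,e_n\rangle-\|d_n\|^2$, and (1.4) reads
$$e_{n+1}+\epsilon_ng_n=e_n-L_nd_n .$$
Applying the quadratic form of $M_n$ to both sides gives
$$V_{n+1}+2\epsilon_n\langle M_ng_n,e_{n+1}\rangle\le V_n-t_n\big(2\langle d_n,e_n\rangle-\langle L_nd_n,d_n\rangle\big)\le V_n-\Delta_n. \tag{3.4}$$

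*Step 2. $V_n\to0$.* This suffices, because $\|e_n\|^2\le V_n$. Suppose $0<\eta<\limsup V_n$. By Lemma 2.4 and (3.4), there is an infinite set $J$ on which
$$V_{n+1}>\eta,\qquad \frac{\Delta_n}{\epsilon_n}+2\langle M_ng_n,e_{n+1}\rangle<\mu\eta. \tag{3.5}$$
All limits below are taken along $J$. Put $\ell_n=1+\|e_n\|$. Since $\|d_n\|\le2\|e_n\|$, both $g_n$ and $e_{n+1}$ are $O(\ell_n)$. So (3.5) gives $\Delta_n=O(\epsilon_n\ell_n^2)$.

By (2.2), $(S_ix_n-x_n)/\ell_n\to0$ for each $i$, and $(y_n-z_n)/\ell_n=\lambda_{n,N}h_{n,N}/\ell_n\to0$. Dividing the first two inequalities of (2.3) by $\ell_n$ and using dominated convergence, we get $(z_n-x_n)/\ell_n\to0$. Hence $d_n=o(\ell_n)$, and consequently
$$e_{n+1}=e_n+o(\ell_n),\qquad M_ng_n=\Phi x_n+o(\ell_n).$$
By (H3), $\langle\Phi x_n-\Phi x^*,e_n\rangle\ge\mu\|e_n\|^2$. Thus (3.5) implies
$$2\mu\|e_n\|^2+2\langle\Phi x^*,e_n\rangle\le\mu\eta+o(\ell_n^2). \tag{3.6}$$
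This forces $\{e_n\}$ to be bounded on $J$. Then $\Delta_n\to0$ and $\|e_n\|^2=V_{n+1}+o(1)\ge\eta+o(1)$. By Lemma 2.3, a weak cluster point $q$ of $\{x_n\}_{n\in J}$ lies in $\Omega$. Now (3.6) gives $2\langle\Phi x^*,q-x^*\rangle\le-\mu\eta$, contrary to (1.5). ∎

**Example 3.5.** Let $B$, $\{\delta_n\}$ and $\{\epsilon_n\}$ satisfy (H4). Suppose that $B$ is not a multiple of $I$ and that $\liminf\delta_n>\delta>0$. We choose the other data so that (H1)–(H3) hold but $x_n\not\to x^*$.

Take a unit vector $v$ that is not an eigenvector of $B$. Then $u=Bv-\langle Bv,v\rangle v$ is nonzero and orthogonal to $v$. Let $C=H$, $G_i=0$, $A_i=0$, $A=I$, $\gamma=1$ and $f\equiv v$, with any admissible $\alpha_n$ and $r_i$. Let $N=1$, $\lambda_{n,1}=1/2$ and $T_1x=x-2\langle x,v\rangle v$. Then $z_n=x_n$, $W_n$ is the projection onto $\Omega=v^\perp$, and $x^*=0$.

Starting from $x_1=0$, (1.4) gives $x_n=\xi_nu+\zeta_nv$, where
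$$\xi_{n+1}=(1-\epsilon_n)\xi_n+\delta_n\zeta_n,\qquad \zeta_{n+1}=\delta_n\langle Bv,v\rangle\zeta_n+\epsilon_n\ge\epsilon_n .$$
If $\xi_n\to0$, then $\xi_{n+1}-\xi_n\ge\delta\epsilon_{n-1}-\frac\delta2\epsilon_n$ for large $n$. Summing gives $\xi_n\to\infty$, a contradiction.

**Remark 3.6.** Fix $B$, $\{\delta_n\}$ and $\{\epsilon_n\}$ as in (H4). Suppose that $\{\delta_n\}$ has bounded variation and $\limsup\delta_n\|B\|<1$, as the hypotheses of [5] imply. Then $\{\delta_n\}$ converges. By Theorems 3.1 and 3.4 and Example 3.5, the conclusion $x_n\to x^*$ holds for all data satisfying (H1)–(H3) if and only if $B$ is a multiple of $I$ or $\delta_n\to0$.

## 4. Application to Multiobjective Optimization

Section 4 of [5] considers two convex objectives, and the same reduction works for countably many. Let $\varphi_i:C\to\mathbb R$, $i\ge1$, be convex and lower semicontinuous. Suppose that the set $\Omega$ of their common minimizers is nonempty. For $r_i>0$, put
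$$S_ix=\operatorname*{argmin}_{y\in C}\Big\{\varphi_i(y)+\frac1{2r_i}\|y-x\|^2\Big\}.$$

**Corollary 4.1.** *In this setting, let $f:H\to H$ be a contraction and let $1=\alpha_0>\alpha_1>\cdots\ge0$. Let $\epsilon_n\in(0,1)$ satisfy $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$. For every $x_1\in H$, the sequence*
$$x_{n+1}=\epsilon_nf(x_n)+(1-\epsilon_n)\Big(\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_ix_n\Big)$$
*converges strongly to the common minimizer $x^*$ determined by $x^*=P_\Omega f(x^*)$.*

*Proof.* The bifunctions $G_i(x,y)=\varphi_i(y)-\varphi_i(x)$ satisfy (A1)–(A4), and $EP(G_i,0)$ is the set of minimizers of $\varphi_i$. With $A_i=0$, (1.3) is the optimality condition for the minimum defining $S_ix$. Apply Theorem 3.1 with $D=H$, $k_i=r_i$, $A=B=T_1=I$, $N=\gamma=1$, $\lambda_{n,1}=1/2$ and $\delta_n=0$. ∎
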